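# Tightness of the Dissipativity Certificate for Distributed Gradient Tracking over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han's linear matrix inequality (LMI) certifies $O(1/K)$ convergence of gradient tracking for smooth convex objectives on a given network. We ask whether the largest step size it certifies is the true stability threshold. On every circulant or abelian Cayley network, the two agree up to a universal constant, and both follow an explicit spectral formula. On nearly symmetric networks, with no group structure or normality assumed, they agree asymptotically, and we determine the leading constant. The matching divergent instances are quadratics in four variables. On a ring of $n$ agents, a directional bias of order $n^{-2}$ already starts to reduce the threshold. At bias $1/(2n)$ the threshold is of order $n^{-2}$, although identical quadratics still tolerate a constant step size. We also show that the LMI can be arbitrarily conservative on other networks.

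## I. Introduction

Gradient tracking [8], [9] solves distributed convex problems exactly with a constant step size. The classical guarantees restrict this step size through the second singular value of the mixing matrix. Building on the control-theoretic analysis of optimization algorithms [5], [6], Han [4] replaced these estimates by an LMI that uses the entire matrix. In a two-agent example, the certified step size grew by a factor of about 700.

Infeasibility of the LMI, however, does not imply divergence. The certificate uses a quadratic storage function and one constraint on the gradients, and either restriction could be costly. For undirected networks, the usual way to prove sharpness is to give all agents the same quadratic objective, which decouples the eigenvectors of the mixing matrix [12].

We show that on directed networks this test can miss the threshold by an unbounded factor. Agents with different Hessians can couple a slowly rotating disagreement mode to the consensus mode. The coupled system can diverge at step sizes for which each mode alone is stable, and the LMI detects this instability.

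*Contribution:* We give matching upper and lower bounds on the threshold for all translation-invariant networks (Theorem 5) and for nearly symmetric networks (Theorem 6). In both cases the LMI attains the lower bound. The main tool is a fixed-point construction of the destabilizing Hessians (Lemma 4). Proposition 7 shows that the LMI is not tight without some hypothesis on the network.

## II. Problem Description

### A. Notation

Let $J=\mathbf 1\mathbf 1^T/n$, $J_\perp=I-J$, and $E=\{x\in\mathbb C^n:\mathbf 1^Tx=0\}$. The imaginary unit is $j$. Norms are Euclidean or spectral, and $\operatorname{Re}M=(M+M^*)/2$. Except in the rate $O(1/K)$, the constants in $O(\cdot)$ and $\asymp$ are universal unless stated otherwise.

### B. Problem description

We minimize $f_0=\frac1n\sum_i f_i$ over $\mathbb R^d$, with $n\ge2$, using
$$x^{k+1}=Wx^k-\eta s^k,\qquad s^{k+1}=Ws^k+u^{k+1}-u^k,\tag{1}$$
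where $u_i^k=\nabla f_i(x_i^k)$ and $s^0=u^0$.

**Assumption 1.** Each $f_i$ is convex and $\beta$-smooth, and $f_0$ attains its minimum $f_0^\star$. The matrix $W$ is nonnegative, doubly stochastic, irreducible and aperiodic.

The error after $K$ steps is
$$\mathcal E_K=\frac1n\sum_i\Big[f_0\Big(\frac1{K+1}\sum_{k=0}^Kx_i^k\Big)-f_0^\star\Big].$$
For fixed $W$ and $\beta$, let $\eta^\star$ be the supremum of the step sizes for which $\mathcal E_K\to0$ for all $d$, all objectives and all $x^0$.

To state the LMI, let $\xi=(x,s-u)$, and measure all variables from their values at a minimizer. Then $\xi^{k+1}=A\xi^k+Bu^k$, where
$$A=\begin{bmatrix}W&-\eta I\\0&W\end{bmatrix},\qquad B=\begin{bmatrix}-\eta I\\W-I\end{bmatrix}.$$
(The upper right block of $A$ is printed with the opposite sign in [4].) Define
$$\sigma_0=-\tfrac1n(\beta x^TJ_\perp x+x^TJu),\qquad \psi=2\beta x^Tu-2\|u\|^2.$$
The LMI asks for a positive semidefinite quadratic form $V$ and a number $\lambda_1\ge0$ such that
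$$V(A\xi+Bu)-V(\xi)\le\sigma_0-\lambda_1\psi\tag{2}$$
for all $u$ and all $\xi$ whose second block sums to zero.

We use two results of [4]. First, $\frac1n\sum_i[f_0(x_i^k)-f_0^\star]\le-\sigma_0$ along trajectories. Second, feasibility of (2) implies $\mathcal E_K=O(1/K)$ in every dimension. Hence the supremum $\eta_{\rm LMI}$ of the feasible step sizes satisfies $\eta_{\rm LMI}\le\eta^\star$. Our question is when this inequality is tight.

## III. Step Size Analysis

Write $W_s=(W+W^T)/2$ and $L=I-W=S+\Omega$, where $S=I-W_s$ and $\Omega$ is skew-symmetric. Since $W_s\ge W/2$ entrywise, $W_s$ is also irreducible and aperiodic. Thus $S$ and $I-|W_s|$ are positive definite on $E$, where $|W_s|=(W_s^2)^{1/2}$.

### A. The LMI in the frequency domain

Let $T(z)=(1-z)(zI-W)^{-2}$ and $T_\lambda(z)=(1-z)/(z-\lambda)^2$. Define
$$\kappa=\max\Big\{\tfrac12,\ \max_{|z|=1}\lambda_{\max}\big(\operatorname{Re}T(z)|_E\big)\Big\}.$$

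**Proposition 2.** The LMI (2) is feasible if and only if $\eta\beta\kappa<1$.

*Proof:* The dynamics, $\sigma_0$ and $\psi$ all split into a consensus part and a part on $E$. On $E$, the matrix $A$ is Schur stable, and the transfer function from $u$ to $x$ is $\eta T$.

Suppose $\eta\beta\kappa<1$. The strict Kalman–Yakubovich–Popov lemma [10] states that, for Schur stable $A$, a quadratic form that is negative definite on the frequency response at every $|z|=1$ becomes negative definite in $(\xi,u)$ after adding $V_1(A\xi+Bu)-V_1(\xi)$, for some quadratic form $V_1$. Apply it to $\psi$ on $E$. Setting $u=0$ shows that $V_1$ is positive definite. Then $\lambda_1V_1$ satisfies (2) on $E$ for large $\lambda_1$.

On the consensus part, take $\eta^{-1}(\lambda_1\beta+\frac1{2n})\|Jx\|^2$. There (2) reduces to $\eta(\lambda_1\beta+\frac1{2n})\le2\lambda_1$, which holds for large $\lambda_1$ because $\eta\beta<2$.

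Conversely, extend (2) to complex vectors. For $|z|=1$, $z\ne1$ and $0\ne u\in E$, take $\xi=(zI-A)^{-1}Bu$. The left side of (2) vanishes and $\sigma_0<0$, so $\psi<0$. That is, $\eta\beta\operatorname{Re}u^*Tu<\|u\|^2$. The same argument with $u=\mathbf 1$ and $z=-1$ gives $\eta\beta<2$. Compactness and $T(1)|_E=0$ finish the proof. ∎

We record a formula for $\operatorname{Re}T$. For $|z|=1$, $z\neq1$, put $\zeta=z-1$ and $r=|\zeta|$, so that $\operatorname{Re}\zeta=-r^2/2$. Let $N(x)=\operatorname{Im}x^*L^2x$. If $x=Tu$, then $u=-(\zeta I+2L+L^2/\zeta)x$, and therefore
$$\frac{\operatorname{Re}u^*Tu}{\|u\|^2}=\frac{\frac{r^4}2\|x\|^2+\frac{r^2}2\operatorname{Re}x^*L^2x-2r^2x^*Sx-N(x)\operatorname{Im}\zeta}{\|(\zeta I+L)^2x\|^2}.\tag{3}$$

For real $\lambda\in(-1,1)$ and $a=1-\lambda$, we have $|z-\lambda|^2=\lambda r^2+a^2\ge r^2(1+\lambda)^2/4$. The scalar numerator in (3) is $\frac{r^2}2(r^2+a^2-4a)\le\frac{r^2}2|z-\lambda|^2$. Hence
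$$\operatorname{Re}T_\lambda(z)\le\frac{r^2}{2|z-\lambda|^2}\le\frac2{(1+\lambda)^2}.\tag{4}$$

### B. Construction of divergent instances

The next lemma uses the rank-one perturbations familiar from structured singular value theory [2].

**Lemma 3** (Divergence test). Let $|z|>1$ and $h>0$. Suppose $X,U\in\mathbb C^{n\times2}$ satisfy $X\ne0$ and
$$(zI-W)^2X=(1-z)U,\qquad X_i^*U_i=\|U_i\|^2/h\quad\text{for all }i,$$
where $X_i,U_i\in\mathbb C^2$ are the rows. Then for every $\eta\ge h/\beta$, there are convex $\beta$-smooth quadratics on $\mathbb R^4$ and an initial point for which $\mathcal E_K$ is unbounded. In particular, $\beta\eta^\star\le h$.

*Proof:* Identify $\mathbb R^4$ with $\mathbb C^2$. Take $f_i(y)=\frac12y^*H_iy$, where $\eta H_i=hU_iU_i^*/\|U_i\|^2$, or $H_i=0$ if $U_i=0$. Then $0\preceq H_i\preceq\beta I$ and $\eta H_iX_i=U_i$. With $H=\operatorname{diag}(H_i)$, the matrix $Q(z)=(zI-W)^2+\eta(z-1)H$ is therefore singular.

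Suppose $\mathcal E_K$ is bounded for every $x^0$. On the common kernel of the $H_i$, the iteration is multiplication by $W$ and is bounded. On the orthogonal complement, $f_0$ is positive definite, so the running averages are bounded. Thus $x^k$ grows at most linearly. Summing (1) against $z^{-k}$ gives
$$Q(z)\sum_{k\ge0}x^kz^{-k}=z(zI-W)x^0.$$
Since $x^0$ is arbitrary and $zI-W$ is invertible, $Q(z)$ is onto, a contradiction. ∎

Taking an eigenvector of $W$ for $X$, with $U=hX$, gives the familiar test:
$$(z-\lambda)^2=h(1-z)\ \text{ for some }|z|>1,\ \lambda\in\operatorname{spec}W\quad\Longrightarrow\quad\beta\eta^\star\le h.\tag{5}$$
The eigenvalue $\lambda=1$ yields $\beta\eta^\star\le2$.

The difficulty in going beyond (5) is that Lemma 3 imposes a complex equation at every agent, whereas the LMI sees only their sum. We satisfy all these equations by placing a vector close to consensus in the second column of $X$. For $\omega>0$, let
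$$Z=(j\omega I+L)^2/(j\omega).$$
At $z=1+j\omega$, the first condition of Lemma 3 reads $U=-ZX$. Note that $Z\mathbf 1=j\omega\mathbf 1$.

**Lemma 4** (Balancing). Let $x\in E$, $u=-Zx$ and $p=x^*u$, with $\operatorname{Im}p>0$. Define
$$M=\frac{\|x\|\|u\|}{\operatorname{Im}p},\qquad\Gamma=\|Z^{-1}|_E\|,\qquad\vartheta=36n\omega\Gamma M^2.$$
If $\vartheta\le1$, there are $y\in\mathbb C^n$ and $w=-Zy$, with $\|w\|^2\le\vartheta\|u\|^2$, such that
$$\beta\eta^\star\le\frac{\|u\|^2+\|w\|^2}{\operatorname{Re}p+\operatorname{Re}y^*w}$$
whenever the denominator is positive.

*Proof:* Put $m=\|x\|\|u\|$, and note that $M\ge1$. Consider the compact convex set of pairs $(e,\rho)$, where $e\in E$, $\|e\|\le1/(6M)$, and $\rho$ is a probability vector. For such a pair, set
$$v_i=\frac{t\rho_i-\bar x_iu_i}{1+\bar e_i},$$
where $t$ is the real number that makes $\operatorname{Re}\sum_iv_i=0$. Because $|(1+\bar e_i)^{-1}-1|\le1/(5M)$, this number is unique, and
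$$|t|\le\tfrac32m,\qquad\sum_i|v_i|\le3m,\qquad\Big|\sum_iv_i-(t-p)\Big|\le\tfrac12\operatorname{Im}p.$$
Thus $j\sum_iv_i$ is real and at least $\frac12\operatorname{Im}p$. Define $c>0$ by $c^2=j\sum_iv_i/(n\omega)$, and let
$$w=v/c,\qquad e'=-Z^{-1}J_\perp w/c,\qquad\rho_i'=\frac{|u_i|^2+|w_i|^2}{\|u\|^2+\|w\|^2}.$$
We have $\|e'\|\le3m\Gamma/c^2\le6n\omega\Gamma M\le1/(6M)$. The map $(e,\rho)\mapsto(e',\rho')$ is continuous, so it has a fixed point by Brouwer's theorem.

At the fixed point, put $y=c(\mathbf 1+e)$. Since $Jw=-j\omega c\mathbf 1$, we have $Zy=-w$. Moreover,
$$\bar x_iu_i+\bar y_iw_i=t\rho_i=t\,\frac{|u_i|^2+|w_i|^2}{\|u\|^2+\|w\|^2}.$$
Summing over $i$ shows that $t=\operatorname{Re}p+\operatorname{Re}y^*w$. If $t>0$, Lemma 3 applies to $X=[x\ \ y]$ and $U=[u\ \ w]$. Finally, $\|x\|\le\Gamma\|u\|$ gives $\|w\|^2\le9m^2/c^2\le18n\omega Mm\le\vartheta\|u\|^2$. ∎

### C. Translation-invariant networks

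Call $W$ *translation-invariant* if the agents form a finite abelian group and $W_{il}=p_{l-i}$ for a probability vector $p$. This includes weighted rings, tori, hypercubes and static exponential graphs. Write each eigenvalue $\lambda\ne1$ as $(1-\delta)e^{\pm j\theta}$, with $\theta\in[0,\pi]$ and $\theta=0$ if $\lambda=0$. Define
$$\Phi(\lambda)=\frac{\theta^2}{\delta^2(\delta+\theta)},\qquad\Phi=\max\Big\{1,\ \max_{\lambda\ne1}\Phi(\lambda)\Big\}.$$

**Theorem 5.** There is a universal constant $C$ such that every translation-invariant $W$ satisfies
$$\frac1{45\,\Phi}\le\beta\eta_{\rm LMI}\le\beta\eta^\star\le\frac C\Phi.$$

*Proof:* The characters of the group form an orthogonal eigenbasis, and their entries have modulus one. The spectrum is closed under conjugation. Write $a=1-\operatorname{Re}\lambda$ and $b=|\operatorname{Im}\lambda|$.

*Step 1: the lower bound.* On the unit circle, $|z-\lambda|\ge\delta$ and $r\le|z-\lambda|+\delta+\theta$. If $\theta\ge\delta$, then
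$$|T_\lambda|\le(2\delta+\theta)/\delta^2\le6\Phi(\lambda).$$
If $\theta\le\delta$, then $r\le3|z-\lambda|$, $a\le2\delta$ and $b\le\theta$. The scalar numerator in (3) is at most $r^4/2-r^2a+2abr\le r^4/2+ab^2$. Hence
$$\operatorname{Re}T_\lambda\le81/2+2\theta^2/\delta^3\le45\Phi.$$
Now apply Proposition 2.

*Step 2: coupling a mode to consensus.* We claim that, if $b>0$,
$$\beta\eta^\star\le2a^3/b^2+4a^2/b.\tag{6}$$
Let $v$ be a character with eigenvalue $1-a+jb$. Choose $0<\nu<b$ with $\nu\le a$, and set $\omega=b-\nu$ and $c^2=(a^2-\nu^2)/\omega^2$. Take $X=[v\ \ c\mathbf 1]$ and $U=-ZX$. Since $Zv=(a-j\nu)^2v/(j\omega)$, every agent has
$$X_i^*U_i=\frac{2a\nu}\omega,\qquad\|U_i\|^2=\frac{(a^2+\nu^2)^2}{\omega^2}+a^2-\nu^2.$$
If $b\le2a$, the choice $\nu=b/2$ gives $h=2a^3/b^2+3a/2$ in Lemma 3. If $b>2a$, the choice $\nu=a$ gives $h=2a^2/(b-a)$. Each implies (6).

*Step 3: a single rotating mode.* Let $F(\theta)=\sin(\theta/2)\,(1-\sin(3\theta/2))$. We claim that
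$$F(\theta)\ge4\delta\quad\Longrightarrow\quad\beta\eta^\star\le3\delta^2/F(\theta).\tag{7}$$
Take $\lambda=(1-\delta)e^{j\theta}$ and $h=3\delta^2/F(\theta)\le3\delta/4$. The roots in (5) satisfy
$$e^{-j\theta}z=1-\delta-\tfrac h2e^{-j\theta}\pm\sqrt q,\qquad q=he^{-2j\theta}(1-\lambda+h/4).$$
The number $1-\lambda+h/4$ is within $\delta+h/4$ of $1-e^{j\theta}$. Therefore
$$(\operatorname{Re}\sqrt q)^2=\frac{|q|+\operatorname{Re}q}2\ge h\Big(F(\theta)-\delta-\frac h4\Big)\ge\frac{135}{64}\delta^2>\Big(\delta+\frac h2\Big)^2.$$
One root thus has $\operatorname{Re}(e^{-j\theta}z)>1$, which proves (7).

*Step 4: the upper bound.* We have $\beta\eta^\star\le2$ and $\Phi(\lambda)\le\pi/\delta^2$. So we may assume that $\Phi=\Phi(\lambda)>1$ and that $\delta$ is below a small universal constant. There are three cases.

If $\theta\le\sqrt\delta$, then $a\le2\delta$ and $b\ge\theta/2$, and (6) gives $\beta\eta^\star\le64/\Phi$.

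If $\theta>\sqrt\delta$ and $|\theta-\pi/3|\ge\pi/12$, then $F(\theta)\ge c_0\theta\ge4\delta$ for a universal $c_0>0$. Hence (7) gives $\beta\eta^\star\le3\delta^2/(c_0\theta)\le3/(c_0\Phi)$.

If $|\theta-\pi/3|<\pi/12$, we pass to another eigenvalue, because $F(\pi/3)=0$. Let $v$ be a character with eigenvalue $(1-\delta)e^{j\theta}$, and let $q_l=e^{-j\theta}v(l)$. Then $\sum_lp_lq_l=1-\delta$ and $\sum_lp_l|q_l-1|^2=2\delta$. The identity $q_l^2-1=2(q_l-1)+(q_l-1)^2$ shows that the eigenvalue of the character $v^2$ is within $4\delta$ of $e^{2j\theta}$. Its parameters satisfy $\delta'\le4\delta$ and $\theta'\ge5\pi/12>\theta$. Applying (7) to it gives $\beta\eta^\star\le48\delta^2/(c_0\theta)\le48/(c_0\Phi)$. ∎

### D. Nearly symmetric networks

We now drop translation invariance. Let $\gamma$ be the smallest eigenvalue of $S$ on $E$, and define
$$\kappa_0=\frac2{(1+\lambda_{\min}(W_s))^2},\qquad\chi=\max_{0\ne x\in E}\frac{N(x)^2}{8\,(x^*Sx)\,\|L^2x\|^2},\qquad\Psi=\max\{\kappa_0,\chi\}.$$
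The index $\chi$ vanishes when $W$ is symmetric. For normal $W$, the Cauchy–Schwarz inequality gives $\chi=\max_{\lambda\ne1}ab^2/(2(a^2+b^2)^2)$. We measure asymmetry by
$$\alpha=\big\|\Omega\,(I-|W_s|)^{-1}\big|_E\big\|,\qquad\mu=\max\Big\{1,\frac{\alpha^2}{\gamma\Psi}\Big\},\qquad\varepsilon=\alpha\sqrt n\,\mu^4.$$

**Theorem 6.** There are universal constants $C,\varepsilon_0>0$ such that
$$\frac{1-C\sqrt\alpha}\Psi\le\beta\eta_{\rm LMI}\le\beta\eta^\star\le\frac{1+C\varepsilon}\Psi.$$
The first inequality holds for every $W$, and the last holds whenever $\varepsilon\le\varepsilon_0$.

*Proof:* We may assume that $\alpha$ is small. For $x\in E$ and $|z|=1$, the definition of $\alpha$ gives $\|\Omega x\|\le\alpha\|(zI-W_s)x\|$. Taking $z=1$, we obtain
$$\|\Omega x\|\le2\alpha\|Lx\|,\qquad\|Sx\|^2\le2\|Lx\|^2.\tag{8}$$
With $R=(zI-W)^{-1}$ and $R_s=(zI-W_s)^{-1}$ on $E$, we also have
$$R=R_s(I+\Omega R_s)^{-1},\qquad\|R-R_s\|\le2\alpha\|R_s\|.\tag{9}$$

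*Step 1: the lower bound.* Suppose first that $r\ge\sqrt\alpha$ and $r>0$. By (4), $r^2\|R_s\|^2\le2\kappa_0$ and $\operatorname{Re}(-\zeta R_s^2)\preceq\kappa_0I$. By (9),
$$\|T+\zeta R_s^2\|\le6\alpha r\|R_s\|^2\le12\sqrt\alpha\,\kappa_0.$$

Now suppose that $0<r<\sqrt\alpha$. Expanding the square and using (8), for $y\in E$,
$$\|(\zeta I+L)y\|^2\ge(1-\tfrac r2-2\alpha)\big(r^2\|y\|^2+\|Ly\|^2\big).$$
Applying this twice bounds the denominator in (3) below by
$$(1-O(\sqrt\alpha))\big(r^4\|x\|^2+2r^2\|Lx\|^2+\|L^2x\|^2\big).$$
In the numerator, $\operatorname{Re}x^*L^2x=\|Sx\|^2-\|\Omega x\|^2\le2\|Lx\|^2$, and
$$r|N(x)|-2r^2x^*Sx\le\frac{N(x)^2}{8x^*Sx}\le\chi\|L^2x\|^2.$$
So the ratio (3) is at most $(1+O(\sqrt\alpha))\max\{\frac12,\chi\}$. Since $\kappa_0\ge\frac12$, the two ranges together give $\kappa\le(1+O(\sqrt\alpha))\Psi$. Proposition 2 completes this step.

*Step 2: the upper bound in terms of $\kappa_0$.* Let $\tau=1+\lambda_{\min}(W_s)\in(0,2)$ and $G=\tau(I+W)^{-1}$. By (9), $G$ is within $2\alpha$ of a symmetric matrix of norm one. The strictly triangular part of a Schur form of $G$ has Frobenius norm at most $\|G-G^*\|_F\le4\alpha\sqrt n$. Thus $G$ has an eigenvalue of modulus $1+O(\varepsilon)$. This eigenvalue has positive real part and imaginary part $O(\alpha)$. Hence $W$ has an eigenvalue $\lambda=-1+\tau(1+O(\varepsilon))$.

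In (5), substitute $z=-1-\tau Y$ and $h=(1+e)/\kappa_0$, with $e>0$ small. The equation becomes
$$Y^2+\big(2-\tfrac\tau2+O(\varepsilon+e)\big)Y-e+O(\varepsilon)=0.$$
It has a root $Y=(e+O(\varepsilon+e^2))/(2-\tau/2)$. This root has positive real part once $e$ exceeds a suitable universal multiple of $\varepsilon$, and then $|z|>1$. So $\beta\eta^\star\le(1+O(\varepsilon))/\kappa_0$.

*Step 3: the upper bound when $\Psi=\chi$.* Let $x$ attain $\chi$. After conjugating $x$ if necessary, $N(x)<0$. Put
$$D=x^*Sx,\quad X_1=\|Lx\|,\quad X_2=\|L^2x\|,\quad\omega=|N(x)|/(4D),$$
so that $\chi=2\omega^2D/X_2^2$.

We first show that $\omega\ll\gamma$. Since $L^T=L-2\Omega$, (8) gives
$$|x^*L^2x-X_1^2|\le4\alpha X_1^2.\tag{10}$$
Cauchy–Schwarz for the form $S$ gives
$$X_1^2=(Lx)^*(S+\Omega)x\le\sqrt{DX_1X_2}+2\alpha X_1^2,$$
and so $X_1^3\le4DX_2$. Together with $|N(x)|\le4\alpha X_1^2$, this yields $\chi\le8\alpha^2X_1/X_2$ and $\omega\le4\alpha X_2/X_1$. Therefore
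$$X_2/X_1\le8\mu\gamma,\qquad\omega\le32\alpha\mu\gamma.\tag{11}$$

On $E$ we have $\|Ly\|\ge\gamma\|y\|$ and $Z=(I+j\omega L^{-1})^2L^2/(j\omega)$. Hence
$$\|Zy\|=(1+O(\varepsilon))\|L^2y\|/\omega,\qquad\Gamma=O(\omega/\gamma^2).$$
For $u=-Zx$, we have $p=-j\omega\|x\|^2-2x^*Lx+jx^*L^2x/\omega$. By (10) and (11),
$$\operatorname{Re}p=2D=(1+O(\varepsilon))\chi\|u\|^2,\qquad\operatorname{Im}p=(1+O(\varepsilon))X_1^2/\omega.$$
It follows that $M=O(\mu)$ and $\vartheta=O(n\alpha^2\mu^4)=O(\varepsilon^2/\mu^4)$. So Lemma 4 applies.

It remains to bound $\operatorname{Re}y^*w$ for the vectors of that lemma. Their consensus components contribute only an imaginary term. With $y_\perp=J_\perp y$, we have $y_\perp^*Sy_\perp\le\|L^2y_\perp\|^2/\gamma^3$. The definition of $\chi$ then gives
$$\begin{aligned}|\operatorname{Re}y^*w|&\le2y_\perp^*Sy_\perp+|N(y_\perp)|/\omega\\&\le4y_\perp^*Sy_\perp+\chi\|L^2y_\perp\|^2/\omega^2=O(\omega^2/\gamma^3+\chi)\|w\|^2.\end{aligned}$$
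By (11), $\omega^2/\gamma^3=O(\mu^3\chi)$, so the last expression is $O(\varepsilon^2)\chi\|u\|^2$. Lemma 4 now gives $\beta\eta^\star\le(1+O(\varepsilon))/\chi$. ∎

For example, fix a connected weighted graph, with $I-S_0$ symmetric and stochastic, and a nonzero skew-symmetric circulation $\Omega_0$ on its edges. Let $W=I-\tau(S_0+\varrho\,\Omega_0)$, with bias $\varrho>0$ small and $0<\tau\le\frac12$. Because $S_0\Omega_0+\Omega_0S_0\ne0$, the quantities $\alpha$, $\gamma$ and $\chi$ have orders $\varrho$, $\tau$ and $\varrho^2/\tau$, with constants depending on $S_0$ and $\Omega_0$. Thus $\mu$ is bounded, and $\eta_{\rm LMI}/\eta^\star\to1$ as $\varrho\to0$, uniformly in $\tau$.

## IV. Discussions

### A. Comparison with previous work on undirected networks

For symmetric $W$, Theorem 6 gives
$$\eta_{\rm LMI}=\eta^\star=\frac{(1+\lambda_{\min}(W))^2}{2\beta}.$$
In the example of [4], with $\beta=1$ and $\lambda_{\min}=0.5$, this is $1.125$, matching the reported value $1.13$.

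We do not regard the symmetric case as new. Tian, Chai and Xu [12] use the same transfer function to obtain exact rates for strongly convex objectives over undirected graphs, and this expression is the limiting case of one of their stability conditions. Li and Yan [7] prove convergence of EXTRA up to its optimal step size. Wang et al. [13] study unequal curvatures for scalar quadratics on undirected graphs.

### B. Comparison with previous bounds for directed networks

Qu and Li [9] require $\beta\eta\le(1-\sigma_2)^2/160$, where $\sigma_2$ is the second singular value of $W$. Alghunaim, Cai and Sayed [1] use the locations of complex eigenvalues to refine the analysis of a variant that mixes after the gradient step. Their lower bounds concern noise amplification. Instabilities caused by individual complex eigenvalues are known for saddle-point dynamics [3] and higher-order consensus [11]. We know of no earlier matching bounds on $\eta^\star$ for either class of networks treated here.

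To illustrate the difference, consider the biased ring
$$W=\tfrac12I+\tfrac{1+\varrho}4\,C_n+\tfrac{1-\varrho}4\,C_n^T,\qquad0\le\varrho\le1,$$
where $C_n$ is the cyclic shift. The bound of [9] has order $n^{-4}$ for every $\varrho$. The eigenvalues are $\cos\frac\varphi2\,(\cos\frac\varphi2+j\varrho\sin\frac\varphi2)$, with $\varphi\in2\pi\mathbb Z/n$. For $0<\varphi\le\pi/2$ we have $\delta\asymp\varphi^2$ and $\theta\asymp\varrho\varphi$, while $\Phi(\lambda)=O(1)$ for $\pi/2<\varphi\le\pi$. Theorem 5 gives
$$\beta\eta^\star\asymp\min\Big\{1,\ \frac1{\varrho^2n^4}+\frac1{\varrho n^3}\Big\}.$$

If $\varrho=o(n^{-3/2})$, then $\alpha=\varrho\cot(\pi/n)$, $\chi\sim\varrho^2n^4/(2\pi^4)$ and $\mu=O(1)$. Theorem 6 then locates the transition precisely:
$$\beta\eta^\star\sim\beta\eta_{\rm LMI}\sim\min\Big\{\frac12,\ \frac{2\pi^4}{\varrho^2n^4}\Big\}.$$

Identical quadratics do not reveal this transition. Suppose $\varrho\le\pi/(4n)$. Then each $\ell=1-\lambda\ne0$ has $|\operatorname{Im}\ell|\le\frac14\operatorname{Re}\ell\le\frac14$. The roots of $(z-\lambda)^2=h(1-z)$ are $z=1-q^2$, where
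$$q=\tfrac12\big(\sqrt{h+4\ell}+\sqrt h\big)\quad\text{or}\quad q=\frac{2\ell}{\sqrt{h+4\ell}+\sqrt h}.$$
For $0<h\le\frac14$, both satisfy $|\arg q|\le|\arg\ell|$ and $|q|^2<1.7$. Since $2\cos(2\arg q)\ge30/17>1.7$, we have $|z|<1$. At $\varrho=1/(2n)$, identical quadratics therefore converge for all $\beta\eta\le\frac14$, whereas $\beta\eta^\star\asymp n^{-2}$.

### C. Limits of generalization

Translation invariance in Theorem 5 cannot be replaced by normality, and the dependence on $n$ in the hypothesis of Theorem 6 cannot be removed.

**Proposition 7.** Fix $\alpha\in(0,\frac14]$. The ratio $\eta^\star/\eta_{\rm LMI}$ is unbounded over normal matrices $W$ with asymmetry $\alpha$ and $\mu\le5$.

*Proof:* Normalize $\beta=1$. Let $\Pi$ be the coordinate projector onto agents $1,2,3$, and let $E_0$ be the orthogonal projector onto the zero-sum vectors supported there. Let $\Omega_0=(C_3-C_3^T)/\sqrt3$ on these agents, and zero elsewhere. For small $\tau>0$, set
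$$W=I-\tau(J_\perp+E_0+2\alpha\Omega_0).$$
This matrix is positive, doubly stochastic and normal. Its eigenvalues on $E$ are $1-\tau\ell$, with $\ell\in\{1,2\pm2j\alpha\}$. Its asymmetry is $\alpha$, and $\mu\le4(1+\alpha^2)^2<5$.

Put $G_\ell(p)=p/(p+\ell)^2$, so that $T_{1-\tau\ell}(z)=-G_\ell(\zeta/\tau)/\tau$. As $\tau\to0$, the circle $\{\zeta/\tau:|z|=1\}$ tends to the imaginary axis on the Riemann sphere. For nonreal $\ell$, $\operatorname{Re}G_\ell$ is negative somewhere on that axis. Hence $\eta_{\rm LMI}\le C_\alpha\tau$, independently of $n$. It suffices to show that, for any $h_0>0$, the step size $\eta=h_0\tau$ gives convergence when $\tau$ is small and then $n$ is large.

*Step 1: a multiplier.* We apply a Zames–Falb multiplier [14] at the three agents only. Let $m(p)=p/(p+2)$. At $p=j\omega\ne0$, we have $\operatorname{Re}m>0$. Also, $\operatorname{Re}(\bar mG_\ell)$ has the sign of $\operatorname{Re}[(2-j\omega)(j\omega+\ell)^2]$. This equals $2$ for $\ell=1$, and $8+2\omega^2-8\alpha^2$ for the other two values. Since $G_\ell(0)=G_\ell(\infty)=0$, a large enough $q$ gives
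$$\operatorname{Re}\frac{1+h_0G_\ell}{1+qm}>0\tag{12}$$
on the extended imaginary axis, for all three $\ell$. Fix $\tau$ so small that (12) also holds on the circle and $\eta<\frac12$. From now on, $O(\cdot)$ may depend on $\alpha,h_0,q,\tau$, but not on $n$ or $K$.

*Step 2: an inequality along trajectories.* Measure $x$ and $u$ from their optimal values, and set $u^k=0$ for $k<0$. Define
$$v^{k+1}=(1-2\tau)v^k+2\tau\Pi u^k,\qquad v^0=0,\qquad w^k=u^k+q(\Pi u^k-v^k).$$
The filter $\mathcal N=I+qm(\zeta/\tau)\Pi$ from $u$ to $w$ is causal and stable, and so is its inverse.

Let $\Lambda_i$ be the convex conjugate of the recentered $f_i$, minus $\frac12\|\cdot\|^2$. It is convex with minimum $\Lambda_i(0)=0$, and $x_i^k-u_i^k\in\partial\Lambda_i(u_i^k)$. Thus $\langle u_i^k,x_i^k-u_i^k\rangle\ge0$, and for every lag $l\ge1$,
$$\sum_{k=0}^K\langle u_i^k-u_i^{k-l},x_i^k-u_i^k\rangle\ge\sum_{k=0}^K\big[\Lambda_i(u_i^k)-\Lambda_i(u_i^{k-l})\big]\ge0.$$
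Since $v^k$ is a fixed convex combination of the lagged values $\Pi u^{k-l}$,
$$\sum_{k=0}^K\langle w^k,x^k-u^k\rangle\ge0.\tag{13}$$

*Step 3: summability.* Let $\mathcal U^2=\sum_{k=0}^K\|w^k\|^2$. Write $\bar x$ and $\bar u$ for network means, and let $\nu^k=q\mathbf 1^Tv^k/(2\tau)$. Then $\bar x^{k+1}=\bar x^k-\eta\bar u^k$ and $\mathbf 1^Tw^k=n\bar u^k+\nu^{k+1}-\nu^k$. Summation by parts gives
$$\begin{aligned}\sum_{k=0}^K\langle w^k,Jx^k\rangle={}&\frac n{2\eta}\big(\|\bar x^0\|^2-\|\bar x^{K+1}\|^2\big)+\frac\eta2\sum_{k=0}^K\|Ju^k\|^2\\&+\langle\nu^{K+1},\bar x^{K+1}\rangle+\eta\sum_{k=0}^K\langle\nu^{k+1},\bar u^k\rangle.\end{aligned}$$
We have $\sum_{k\le K}\|\nu^{k+1}\|^2=O(\mathcal U^2)$ and $\|J\Pi\|=O(n^{-1/2})$. Completing the square in $\bar x^{K+1}$, the right side is at most
$$\frac n{2\eta}\|\bar x^0\|^2+\frac\eta2\sum_{k=0}^K\|Jw^k\|^2+O(n^{-1/2})\,\mathcal U^2.$$

The signal $J_\perp x$ equals $\eta TJ_\perp u$ plus an exponentially decaying transient. Consider
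$$\Theta(z)=(I-\eta TJ_\perp)\mathcal N^{-1}-\tfrac\eta2J.$$
Here $TJ_\perp=T_{1-\tau}(I-J-E_0)+TE_0$. Replacing $J$ by the averaging projector on agents $4,\dots,n$ changes $\Theta$ by $O(n^{-1/2})$. The result is a normal matrix whose eigenvalues are the three ratios in (12), $1-\eta T_{1-\tau}$, and $1-\eta/2$. Their real parts are positive, by (12) and (4). So $\operatorname{Re}\Theta\succeq cI$ for large $n$, with $c>0$ independent of $n$.

Apply Parseval's identity to $w$ truncated at time $K$, which is legitimate because $\Theta$ is causal and stable. Then (13) gives
$$(c-O(n^{-1/2}))\,\mathcal U^2\le C'(1+\mathcal U),$$
with $C'$ independent of $K$. For large $n$, the signals $w$, $u$ and $J_\perp x$ are therefore square summable. Moreover,
$$\sum_{k=0}^K\langle x^k,Ju^k\rangle\le\frac n{2\eta}\|\bar x^0\|^2+\frac\eta2\sum_{k\ge0}\|u^k\|^2.$$
The partial sums of $-\sigma_0$ are thus bounded, and convexity gives $\mathcal E_K=O(1/K)$. ∎

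## V. Conclusions

The dissipativity LMI finds the stability threshold of gradient tracking up to a universal constant on translation-invariant networks, and asymptotically exactly on nearly symmetric ones. On a slightly biased ring, the small step size it returns reflects a real instability that tests with identical quadratics miss. When the asymmetry is confined to a few agents of a large network, dynamic multipliers at those agents can certify arbitrarily larger step sizes. Our divergent instances use dimension four, and we have not determined the thresholds in lower dimensions or the best constants in Theorem 5.
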